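# The Detection Boundary for a Common Bubble and the Spectral Generalized Covariance (SGCov) Estimator

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how many observations $T$ are needed to separate the causal from the noncausal dynamics of $n$ series when the VAR coefficients are not sparse. We consider well-conditioned models whose errors share a scalar random volatility, as multivariate Student errors do.

The first result concerns a VAR(1) with one noncausal eigenvalue and a common causal eigenvalue, both known. The errors are i.i.d. Gaussian scale mixtures with a known mixing law, under which the variance and its inverse are integrable. We find an exact boundary $c^*$ for $\lim n/T\in(0,1)$. Below it, a ridge-regularized eigenvalue test detects the bubble and returns a portfolio correlated with it. Above it, no procedure can do either uniformly over the model.

The second result concerns a VAR($p$) with any number of noncausal roots, and standardized errors that are Lipschitz images of Gaussian vectors. For large $n$ and $T\ge Cn$, one generalized eigenvalue problem recovers that number with high probability. It estimates the coefficients and the causal and noncausal components with operator-norm error $O(\sqrt{n/T}+n^{-1/2})$. The volatility may be i.i.d. with a moment of any positive order, or have short memory and a finite fourth moment. The rate for the coefficients is minimax optimal when $T\le n^2$, for example under Student errors with finite variance.

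## 1. Introduction

Mixed causal-noncausal vector autoregressions describe series that share locally explosive episodes [Lanne and Saikkonen (2013), Gourieroux and Jasiak (2017), Davis and Song (2020)]. Their noncausal components carry the bubbles, and their causal components define bubble-free portfolios [Cubadda, Hecq and Voisin (2023), Hall and Jasiak (2024)]. Linear autocovariances cannot tell the two apart, so the Generalized Covariance (GCov) estimator uses nonlinear ones [Gourieroux and Jasiak (2023)].

Giancaterini, Hecq, Jasiak and Manafi Neyazi (2025) add a ridge to the GCov weighting matrix in order to handle many series with unrestricted coefficients [see also Giancaterini et al. (2026) for testing]. The theory of their RGCov estimator keeps $n$ fixed, but their simulations suggest that dimension matters. With 15 series, Student errors and 200 observations, GCov never finds the right number of noncausal roots, and RGCov finds it in at most 38.6% of the replications. The GCov objective also has local minima at wrong orders [Cubadda et al. (2024)]. This leaves open whether the difficulty lies in the data or in the method.

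We give two answers for errors with a common volatility. In a model with one bubble and equal causal eigenvalues, Proposition 1 determines the exact number of observations per series below which no method works uniformly. Proposition 2 shows that, for large $n$, a bounded number of observations per series suffices in every well-conditioned mixed VAR($p$). It uses a new spectral (SGCov) estimator that needs no numerical search.

Both results use the same mechanism. A large cross-section reveals a filtered version of the volatility path. Causal components respond to past volatility, the errors to current volatility, and noncausal components to future volatility. They can therefore be sorted by their timing.

We know of no earlier result for unrestricted mixed VARs with $n$ proportional to $T$. That regime has been studied for cointegration [Bykhovskaya and Gorin (2022)]. In the related problem of independent component analysis, low-degree polynomial methods need about $n^2$ observations [Auddy and Yuan (2023)].

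Several ideas come from other fields. The closest antecedent of Proposition 1 is the theory of spectral thresholds for Gaussian single-index models [Mondelli and Montanari (2019), Lu and Li (2020)], from which we take the fractional-linear form of the weights. Its general spectral and information bounds need not coincide. Here they do, although the scale matrix and the volatility path are unknown. The lower bound uses the conditional second moment method [Banks et al. (2018), Perry et al. (2018); see also Onatski, Moreira and Hallin (2013)].

The SGCov estimator diagonalizes two weighted covariance matrices, as in source separation and in identification through heteroskedasticity [Cardoso (1989), Rigobon (2003), Matilainen, Nordhausen and Oja (2015)]. Its exponential damping of heavy tails follows Anderson et al. (2015). The new step is a choice of weights that separates past, present and future by a dimension-free spectral gap.

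Section 2 presents the model. Section 3 derives the detection boundary, Section 4 introduces the SGCov estimator, and Section 5 concludes. The propositions are proved in Appendix A.

## 2. The VAR Model and Its Components

### 2.1 The Model

We observe $Y_0,\dots,Y_T$ from the strictly stationary $n$-dimensional solution of

$$\Phi(L)Y_t=u_t,\qquad u_t=\sigma_t\Sigma^{1/2}z_t,\qquad \Phi(z)=I-\Phi_1z-\dots-\Phi_pz^p. \tag{2.1}$$

The volatility $\sigma_t>0$ is an unobserved scalar, and $s_t=\sigma_t^2$. We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms. The order $p$, the constant $M\ge2$ and the law of $(s_t)$ do not vary with $n$.

**Assumption A.1.** The norms of $\Sigma^{1/2}$, $\Sigma^{-1/2}$, $\Phi(z)$ and $\Phi(z)^{-1}$ are at most $M$ for $|z|=1$.

**Assumption A.2.** The $z_t$ are i.i.d. and independent of $(s_t)$, with mean zero and variance $I$. Each is the image of a standard Gaussian vector under an $M$-Lipschitz map.

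**Assumption A.3.** One of the following holds.

a) The $s_t$ are i.i.d. and nondegenerate, and $Es_t^\alpha<\infty$ for some $\alpha\in(0,1]$.

b) The process $(s_t)$ is strictly stationary, ergodic and square integrable. Its autocovariances are absolutely summable and have a positive sum.

Assumption A.1 requires neither sparsity nor diagonalizability. It excludes near-unit roots and pervasive factors. Assumption A.2 allows skewed and dependent coordinates, in the spirit of El Karoui (2009). Case a) of A.3 includes Student errors with any number of degrees of freedom. Case b) allows volatility clustering, under which GCov conditions based on squared errors fail at the true parameter.

### 2.2 The Causal and Noncausal Components

Let $n_2$ be the number of eigenvalues of the companion matrix $\mathbb F$ outside the unit circle, and let $n_1=np-n_2$. Denote by $\mathcal C$ and $\mathcal N$ the stable and unstable invariant subspaces of $\mathbb F'$. Stack the observations as

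$$X_t=(Y_t',\dots,Y_{t-p}')'=\sum_{k\in\mathbb Z}G_k\sigma_{t-k}z_{t-k},$$

and define three subspaces of $\mathbb R^{n(p+1)}$:

$$\mathcal F=\mathcal N\times\{0\},\qquad \mathcal U=\{(x,-\Phi_1'x,\dots,-\Phi_p'x):x\in\mathbb R^n\},\qquad \mathcal P=\{0\}\times\mathcal C.$$

For $b$ in these subspaces, $b'X_t$ is respectively a noncausal component, a combination of current errors, or a lagged causal component. When $p=1$, $\mathcal C$ is the space of bubble-free portfolios. The next lemma restates the representation of Gourieroux and Jasiak (2017) with uniform bounds.

**Lemma 1.** *Under A.1, there are $C$ and $\varrho<1$, depending only on $M$ and $p$, such that*

$$\|G_k\|^2\le C\varrho^{|k|},\qquad M^{-4}I\preceq\sum_kG_kG_k'\preceq M^4I. \tag{2.2}$$

*Moreover, $\mathbb R^{n(p+1)}=\mathcal F\oplus\mathcal U\oplus\mathcal P$. For $b$ in $\mathcal F$, $\mathcal U$ or $\mathcal P$, we have $G_k'b=0$ unless $k<0$, $k=0$ or $k>0$, respectively.*

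Proof: Since $\|\Phi_j\|\le M$, we have $\|\Phi(z)^{-1}\|\le2M$ on an annulus whose width depends only on $M$ and $p$. Cauchy's estimate gives the first bound, and Parseval's identity gives the second.

Solving the companion equation backward on $\mathcal C$ and forward on $\mathcal N$ gives the claims about $\mathcal P$ and $\mathcal F$. The claim about $\mathcal U$ is (2.1). The three subspaces are therefore orthogonal for the positive definite form $\sum_k G_kG_k'$, and their dimensions add up to $n(p+1)$. QED

## 3. The Detection Boundary

### 3.1 Definition

In this section $p=1$. Fix real numbers $|a|<1<|\lambda|$ and consider two subsets of the models satisfying A.1:

$$\mathcal M_0:\ \Phi_1=aI,\qquad\qquad \mathcal M_1:\ \Phi_1=aI+(\lambda-a)fv',\quad v'f=1. \tag{3.1}$$

The matrix $\Sigma$, the loading $f$ and the vector $v$ are unknown. Under $\mathcal M_1$, $v'Y_t$ is a common bubble with noncausal eigenvalue $\lambda$. The *exposure* of a fixed portfolio $w\ne0$ is

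$$\mathcal E(w)=\mathrm{Corr}^2(w'Y_t,v'Y_t).$$

When $a=1/\lambda$ and $f$ is proportional to $\Sigma v$, the process has the autocovariances of a causal VAR with coefficient $aI$. Linear methods cannot then detect the bubble at any sample size.

Put $\varphi=1/\lambda$, $\theta=1-a\varphi$, $\pi_0=a$ and $\pi_k=-\theta\varphi^{k-1}$ for $k\ge1$. Let $\Pi$ be the $T\times T$ upper triangular matrix with $\Pi_{t,t+k}=\pi_k$. Let $\mathbf e$ be the $n\times T$ matrix with columns $e_t=Y_t-aY_{t-1}$, and let $\hat S=\mathrm{diag}(|e_t|^2/n)$.

**Definition 1.** For a shrinkage coefficient $\delta>0$, the bubble statistic is

$$\Lambda_T(\delta)=\min_{w\ne0}\frac{w'\mathbf e\,(\Pi\hat S\Pi'+\delta\hat S)^{-1}\mathbf e'w}{w'\mathbf e\,\hat S^{-1}\mathbf e'w}. \tag{3.2}$$

A minimizer $\hat w$ is the estimated bubble portfolio.

Thus $\Lambda_T(\delta)$ is a smallest generalized eigenvalue. To define the boundary, let $Q=\sum_{k\ge1}\varphi^{2(k-1)}s_k$ and

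$$k_1=E\Big[a^2+\frac{\theta^2Q}{s_0}\Big],\qquad k_2=E\Big[\Big(a^2+\frac{\theta^2Q}{s_0}\Big)^2\Big]+\frac{2\theta^2E(1/s_0)}{1-\varphi^2}\,E\Big[\frac{(as_0-\theta\varphi Q)^2}{s_0}\Big].$$

Then

$$c^*=1-k_1^2/k_2, \tag{3.3}$$

with $c^*=1$ if $k_2=\infty$. Under the assumptions below, $c^*>0$ because $Q/s_0$ is nondegenerate.

### 3.2 The Asymptotic Properties

**Proposition 1.** *Assume A.1, A.2 and A.3 a), with $z_t$ Gaussian and $Es_t+E(1/s_t)<\infty$. Let $n/T\to c\in(0,1)$.*

*i) If $c<c^*$, there are $\delta,\tau>0$, depending only on $a$, $\lambda$, $c$ and the law of $s_t$, and there is $\varepsilon>0$, such that*

$$\sup_{\mathcal M_0}P\big(\Lambda_T(\delta)<\tau\big)\to0,\qquad \inf_{\mathcal M_1}P\big(\Lambda_T(\delta)<\tau,\ \mathcal E(\hat w)\ge\varepsilon\big)\to1.$$

*ii) Let $c>c^*$, and let $M$ exceed a constant depending on $a$, $\lambda$ and the law of $s_t$. If the size of a test over $\mathcal M_0$ tends to zero, so does its minimal power over $\mathcal M_1$. Every estimated portfolio $\tilde w$ satisfies $\inf_{\mathcal M_1}E\,\mathcal E(\tilde w)\to0$. Both statements hold even if the whole volatility path is observed.*

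Proof: See Appendix A.

Part ii) carries over to every larger model. In particular, no estimator of $n_2$, including RGCov with any transformations and shrinkage, is uniformly consistent over A.1 when $c>c^*$. Part i) shows that an eigenvalue computation reaches this limit in model (3.1). It does so in a regime where the sample covariance matrix is inconsistent.

### 3.3 Student Errors

Let $s_t=\nu/\chi^2_\nu$. If $2<\nu\le4$, then $k_2=\infty$ and $c^*=1$. Any limit of $T/n$ above one is then enough.

For $\nu>4$ and $a=1/\lambda$, put $\bar s=\nu/(\nu-2)$. We have $\theta=1-a^2$, $E(1/s_t)=1$, $E(1/s_t^2)=1+2/\nu$ and $\mathrm{Var}(s_t)=2\bar s^2/(\nu-4)$. Hence

$$k_1=a^2+\theta\bar s,\qquad k_2=a^4+\theta\bar s^2\Big(1+a^2+\frac{2\theta}{\nu}\Big)\Big(1+\frac{2\theta}{(1+a^2)(\nu-4)}\Big).$$

Table 1 evaluates (3.3) at the noncausal eigenvalue used by Giancaterini et al. (2025).

*Table 1: The boundary for $\lambda=1.5$ and $a=1/\lambda$.*

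| $\nu$ | $(2,4]$ | 5 | 6 | 10 | 30 |
|---|---|---|---|---|---|
| $c^*$ | 1 | 0.60 | 0.46 | 0.25 | 0.076 |
| Critical $T/n$ | 1 | 1.65 | 2.18 | 4.06 | 13.1 |

As $\nu\to\infty$, the critical ratio $T/n$ is equivalent to $\nu/[4(1-\lambda^{-2})]$. This quantifies the loss of identification near the Gaussian law.

## 4. The SGCov Estimator

We return to the general VAR($p$), with all roots unknown.

### 4.1 Definition

Choose an integer lag $H$ and a damping coefficient $\eta>0$. The nonlinear transformation

$$W_t=\exp\Big(-\frac\eta n\sum_{j=0}^Te^{-|j-t|/H}|Y_j|^2\Big)$$

measures how calm the system is around date $t$. With $\mathcal T=\{t:\sqrt T\le t\le T-\sqrt T\}$, define

$$\hat\Gamma_\pm=\frac1{|\mathcal T|}\sum_{t\in\mathcal T}W_{t\pm H}\,X_tX_t'. \tag{4.1}$$

**Definition 2.** Solve $\hat\Gamma_+b=\mu\hat\Gamma_-b$, and order the eigenvectors $b_1,\dots,b_{n(p+1)}$ by increasing eigenvalue.

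i) Let $\hat n_2+n$ be the largest index $i$ for which the first $n$ coordinates of $b_i$ have norm at least $|b_i|/(2M)$.

ii) Let $\hat{\mathcal F}$, $\hat{\mathcal U}$ and $\hat{\mathcal P}$ be spanned by the first $\hat n_2$, the next $n$, and the remaining eigenvectors.

iii) The SGCov estimator is defined by $\hat{\mathcal U}=\{(x,-\hat\Phi_1'x,\dots,-\hat\Phi_p'x):x\in\mathbb R^n\}$.

If a step is undefined, the output is arbitrary.

A calm future damps future shocks more than past shocks, and a calm past does the reverse. The eigenvalues therefore rank linear combinations of $X_t$ by the dates of their shocks.

### 4.2 The Asymptotic Properties

The tuning parameters stay fixed as $n$ and $T$ grow. Under A.3 a), choose any $\eta>0$ and then $H$ large enough. Under A.3 b), choose $H$ large enough and then $\eta$ small enough. The required thresholds depend only on $M$, $p$, the law of $(s_t)$ and the parameter chosen first. Let $\mathrm{dist}$ be the operator-norm distance between the orthogonal projectors on two subspaces.

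**Proposition 2.** *Assume A.1–A.3 and tune the estimator as above. There are a constant $C$ and a sequence $\epsilon_T\to0$, not depending on $n$, $\Phi$, $\Sigma$ or the law of $z_t$, with the following property. If $n\ge C$ and $T\ge Cn$, then with probability at least $1-\epsilon_T-Ce^{-n/C}$:*

*i) $\hat n_2=n_2$;*

*ii)*

$$\max_j\|\hat\Phi_j-\Phi_j\|+\mathrm{dist}(\hat{\mathcal F},\mathcal F)+\mathrm{dist}(\hat{\mathcal P},\mathcal P)\le C\Big(\sqrt{\frac nT}+\frac1{\sqrt n}\Big). \tag{4.2}$$

Proof: See Appendix A.

The number $n_2$ may be anywhere between $0$ and $np$, and the errors may have infinite mean. The term $n^{-1/2}$ bounds a bias, and the first term dominates it when $T\le n^2$. In that range the rate for the coefficients cannot be improved in general.

**Proposition 3.** *Assume A.2 and A.3, with $z_t$ Gaussian and $E(s_0/s_1)<\infty$. There is $C$ such that, for $T\ge n\ge C$ and every estimator $\tilde\Phi_1$, some purely causal model satisfying A.1 has*

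$$P\big(\|\tilde\Phi_1-\Phi_1\|\ge C^{-1}\sqrt{n/T}\big)\ge1/2.$$

Proof: See Appendix A.

This covers Student errors with $\nu>2$. For such errors and $Cn\le T\le n^2$, allowing unknown noncausal roots leaves the minimax rate of the causal VAR unchanged.

## 5. Conclusion

With a common volatility, a large well-conditioned mixed VAR can be separated into its causal and noncausal parts from a bounded number of observations per series. One eigenvalue problem is enough, and no sparsity is needed. In the one-bubble model (3.1), under the conditions of Proposition 1, the boundary for $\lim n/T$ in $(0,1)$ is exactly $1-k_1^2/k_2$.

We have not found the exact boundary for unequal causal eigenvalues. The constants in Proposition 2 are not explicit, and (4.2) does not give consistency for fixed $n$. Data-driven tuning and finite-sample performance remain to be studied.

## Appendix A

The constant $C$ may change from line to line. It never depends on $n$, $T$, $\Phi$ or $\Sigma$. Besides the inequalities of Weyl, Davis–Kahan and Fano, we use the following facts [see Vershynin (2018) for the Gaussian ones]. Here $g$ is a standard Gaussian vector.

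**(F1)** An $l$-Lipschitz function of independent standard Gaussian variables has variance at most $l^2$. It deviates from its mean by more than $x$ with probability at most $2e^{-x^2/(2l^2)}$.

**(F2)** (Hanson–Wright) $P(|g'Bg-\mathrm{Tr}B|>x)\le2\exp\{-C^{-1}\min(x^2/\|B\|_F^2,\,x/\|B\|)\}$.

**(F3)** [Gordon (1988)] Let $\mathcal S$ be a closed subset of the unit sphere and $w(\mathcal S)=E\sup_{x\in\mathcal S}g'x$. A uniformly distributed subspace of codimension $m$ meets $\mathcal S$ with probability at most $\exp\{-(\sqrt{m-1}-w(\mathcal S))_+^2/2\}$.

**(F4)** The singular values of a $j\times T$ standard Gaussian matrix, $j\le T$, lie within $\sqrt j+x$ of $\sqrt T$ with probability at least $1-2e^{-x^2/2}$.

**(F5)** (Mirsky) The $\ell^q$ distance between the ordered singular values of two matrices is at most the Schatten $q$-norm of their difference.

### Proof of Proposition 1

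#### 1) A limiting spectrum

Let $D=\mathrm{diag}(\sigma_1,\dots,\sigma_T)$, $N=D^{-1}\Pi D$ and $\Omega=NN'$.

**Lemma 2.** *The empirical distribution of the eigenvalues of $\Omega$ converges in probability, together with its mean, to the law of a variable $\kappa\ge0$ with $E\kappa=k_1$ and $E\kappa^2=k_2$. If $k_2<\infty$, the second moment converges too. In that case the conclusions persist if $N$ is padded with one zero row and any number of zero columns, and then perturbed by a matrix of Frobenius norm $O_p(1)$.*

Proof: We have $N_{t,t+k}=\pi_k\sigma_{t+k}/\sigma_t$. Let $N_B$ keep the entries with $k\le B$ and $\sigma_{t+k}/\sigma_t\le B$. This band matrix is bounded, and the normalized traces of all powers of $N_BN_B'$ converge by the ergodic theorem.

The Schatten norm of a matrix supported on one diagonal is the $\ell^q$ norm of its entries. Hence

$$\big(T^{-1}E\|N-N_B\|_q^q\big)^{1/q}\le\sum_k|\pi_k|\,\big\|(\sigma_k/\sigma_0)\mathbf 1\{k>B\text{ or }\sigma_k/\sigma_0>B\}\big\|_{L^q}.$$

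As $B\to\infty$, the right side tends to zero for $q=2$. It does so for $q=4$ if $E(s_1/s_0)^2<\infty$, which is equivalent to $k_2<\infty$. By (F5), the singular value distribution of $N$ has a deterministic limit, in $q$-th mean for the Wasserstein distance of order $q$. The same fact handles the perturbation.

The limiting moments are thus the limits of the expected moments. The doubly infinite version of $\Omega$ has entries

$$\Omega_{00}=a^2+\frac{\theta^2Q}{s_0},\qquad \Omega_{-h,0}=\frac{\theta\varphi^{h-1}(\theta\varphi Q-as_0)}{\sigma_{-h}\sigma_0},\quad h\ge1.$$

Dominated convergence gives $E\kappa=E\Omega_{00}=k_1$ and, when $k_2<\infty$, $E\kappa^2=\sum_{h\in\mathbb Z}E\Omega_{h0}^2=k_2$.

Finally, $\mathrm{Tr}\,\phi(\Omega)\ge\sum_t\phi(\Omega_{tt})$ for convex $\phi$, and $\Omega_{tt}\ge\theta^2s_{t+1}/s_t$ for $t<T$. Take increasing convex Lipschitz functions $\phi$ that rise to $x^2$. This shows that $E\kappa^2=\infty$ when $k_2=\infty$. QED

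We now condition on $(s_t)$. By passing to subsequences, we may assume that the convergences in Lemma 2 hold almost surely.

#### 2) Reduction to a random subspace

Under $\mathcal M_0$, the row space of $\mathbf eD^{-1}$ is that of an $n\times T$ standard Gaussian matrix.

Under $\mathcal M_1$, we have $w'e_t=w'u_t$ for $w\perp f$. Choose a $\Sigma$-orthonormal basis $w_1,\dots,w_{n-1}$ of $f^\perp$ such that $w_i'\Sigma v=0$ for $i\le n-2$. The rows $w_i'\mathbf eD^{-1}$ form a standard Gaussian matrix $\bar Z$. Write $v'u_t=(v'\Sigma v)^{1/2}\sigma_tg_t$ and

$$\zeta_t=\frac{\lambda\,v'Y_t}{(v'\Sigma v)^{1/2}}=-\sum_{k\ge1}\varphi^{k-1}\sigma_{t+k}g_{t+k}.$$

The row space is completed by the vector with entries

$$\frac{\zeta_t-a\zeta_{t-1}}{\sigma_t}=y_t+\frac{\theta\varphi^{T-t}\zeta_T}{\sigma_t},\qquad y=N(g_1,\dots,g_T)'. \tag{a.1}$$

The remainder has norm $O_p(1)$. The vector $y$ is centered Gaussian with variance $\Omega$, and it is independent of the first $n-2$ rows of $\bar Z$.

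Next, A.1 gives $|e_t-u_t|\le C|\zeta_{t-1}|$ under $\mathcal M_1$, while $e_t=u_t$ under $\mathcal M_0$. The variables $\zeta_{t-1}^2/s_t$ are identically distributed and integrable, so their maximum is $o_p(T)$. With (F2), this yields

$$|e_t|^2=s_t\,\mathrm{Tr}\Sigma\,(1+o_p(1))\quad\text{uniformly in }t\le T.$$

The ratio in (3.2) is invariant to rescaling $\hat S$, and matrix inversion reverses the positive semidefinite order. Uniformly in $w$, the ratio therefore equals

$$(1+o_p(1))\,\frac{x'(\Omega+\delta I)^{-1}x}{|x|^2},\qquad x=D^{-1}\mathbf e'w. \tag{a.2}$$

#### 3) Proof of i)

**a) Choice of $\delta$ and $\tau$.** For $\omega,\beta>0$, let $\psi(x)=x/(1+\omega x)$ and $R(x)=1-\beta\psi(x)$. Expectations of these functions are taken at $\kappa$.

First set $\beta=k_1/E(\kappa\psi)$, so that $E(\kappa R)=0$. As $\omega\downarrow0$, monotone convergence and $\psi^2\le\kappa\psi$ give

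$$ER\to c^*,\qquad ER^2\le1-2\beta E\psi+\beta k_1\to c^*.$$

This also holds if $k_2=\infty$. Since $c<c^*$, we can fix a small $\omega$ and then increase $\beta$ slightly to obtain

$$E(\kappa R)<0,\qquad ER>c,\qquad c\,ER^2<(ER)^2. \tag{a.3}$$

Let $\xi_*=c/ER<1$. For $\xi\in(\xi_*,(1+\xi_*)/2)$, to be fixed in step c), define $A=R/(1-\xi R)$. The function $A$ is bounded and $1+\xi A=1/(1-\xi R)$ is bounded away from zero, both uniformly in $\xi$. Explicitly,

$$A(x)=\frac{1+(\omega-\beta)x}{1-\xi+[(1-\xi)\omega+\xi\beta]x}=C_0\Big(\frac1{x+\delta}-\tau\Big).$$

This identity defines $C_0$, $\delta$ and $\tau$. They are positive because $A$ has a negative pole, decreases on $[0,\infty)$, and takes negative values there.

Put $\mathbf A=A(\Omega)$. By (a.2), the test is consistent if the minimum of $x'\mathbf Ax/|x|^2$ over the row space is at least $1/C$ under $\mathcal M_0$ and at most $-1/C$ under $\mathcal M_1$, with probability tending to one.

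**b) The causal rows.** For small $\varepsilon>0$, let $\mathcal S=\{x:|x|=1,\ x'\mathbf Ax\le\varepsilon\}$ and $B=I+\xi(\mathbf A-\varepsilon I)\succ0$. On $\mathcal S$ we have $x'Bx\le1$, and so $(g'x)^2\le g'B^{-1}g$. Consequently,

$$w(\mathcal S)^2\le\mathrm{Tr}B^{-1}=T\,[1-\xi ER+O(\varepsilon)+o(1)].$$

As $\xi ER>c$, this is below $T-n$ by a positive multiple of $T$ when $\varepsilon$ is small. By (F3), the row space of a standard Gaussian matrix $Z$ with at most $n$ rows misses $\mathcal S$, except with exponentially small probability. This settles $\mathcal M_0$.

With (F4) and $c<1$, we also get

$$Z\mathbf AZ'\succeq(T/C)I. \tag{a.4}$$

Work from now on in an eigenbasis of $\Omega$, with eigenvalues $\kappa_i$ and $A_i=A(\kappa_i)$. The same argument and a union bound give (a.4) with any one column deleted.

**c) The bubble row.** Let $Z$ consist of the first $j\le n-2$ rows of $\bar Z$, and let $x_i$ be its columns. Define

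$$J=Z\mathbf AZ',\qquad J_i=J-A_ix_ix_i',\qquad q_i=x_i'J_i^{-1}x_i,\qquad t_j=\mathrm{Tr}J^{-1},\qquad t_0=0.$$

By (a.4), all these inverses have norm at most $C/T$. The matrix $J_i$ is independent of $x_i$, and $J^{-1}-J_i^{-1}$ has rank at most one. Thus (F2) and a union bound give $\max_{i,j}|q_i-t_j|=o_p(1)$. Eigenvalue interlacing gives $|t_j-t_{j-1}|\le C/T$.

The Sherman–Morrison formula yields

$$j=\sum_iA_ix_i'J^{-1}x_i=\sum_i\frac{A_iq_i}{1+A_iq_i}.$$

Let $\chi(x)=E[xA/(1+xA)]$. Uniformly over those $j$ for which $t_j\le\xi+C/T$, it follows that

$$\chi(t_j)=j/T+o_p(1)\le c+o_p(1).$$

But $\chi(\xi)=\xi ER>c$. The sequence $t_j$ starts at zero and has steps of order $1/T$, so with probability tending to one it never reaches $\xi$.

Now take $j=n-2$, so that $\chi(t_j)=c+o_p(1)$. The function $\chi$ is concave on $[0,\xi]$. By (a.3), $\chi'(\xi)=ER-\xi ER^2$ has a positive limit as $\xi\downarrow\xi_*$. For $\xi$ near $\xi_*$, we therefore have

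$$0\le\xi-t_{n-2}\le\frac{\xi ER-c}{ER-\xi ER^2}+o_p(1). \tag{a.5}$$

The fraction tends to zero as $\xi\downarrow\xi_*$.

Consider $x=y-Z'J^{-1}Z\mathbf Ay$. With probability tending to one, $|x|\le C|y|\le C\sqrt T$. Moreover $x'\mathbf Ax=y'Fy$, where $F=\mathbf A-\mathbf AZ'J^{-1}Z\mathbf A$ is independent of $y$ and has bounded norm. Its diagonal satisfies

$$F_{ii}=\frac{A_i}{1+A_iq_i},\qquad \max_i|F_{ii}-R(\kappa_i)|\le C_1(\xi-t_{n-2})+o_p(1),$$

with $C_1$ independent of $\xi$.

Lemma 2 implies $\|\Omega\|=o(T)$, and hence $\mathrm{Var}(y'Fy\mid F)\le C\,\mathrm{Tr}\,\Omega^2=o(T^2)$. Thus

$$T^{-1}x'\mathbf Ax\le E(\kappa R)+C_1k_1(\xi-t_{n-2})+o_p(1).$$

By (a.3) and (a.5), we can fix $\xi$ so that the right side is below a negative constant with probability tending to one. Adding the remainder in (a.1) puts $x$ in the row space and changes $x'\mathbf Ax$ by $O_p(\sqrt T)$. This settles $\mathcal M_1$.

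**d) The portfolio.** Write $\hat w'Y_t=h_0\zeta_t+\sum_{i\ge1}h_iw_i'Y_t$ and $h=(h_1,\dots,h_{n-1})'$. By (a.2) and step c), $x=D^{-1}\mathbf e'\hat w$ satisfies $x'\mathbf Ax\le0$ with probability tending to one. This vector is $\bar Z'h$ plus $h_0$ times the vector (a.1). Applying (a.4) to $\bar Z$ gives

$$|h|^2\le C(|h_0||h|+h_0^2),$$

so $|h|\le C|h_0|$. The variable $\zeta_t$ depends on future errors, and the $w_i'Y_t$ depend on current and past errors. Hence

$$\mathcal E(\hat w)=\frac{h_0^2/(1-\varphi^2)}{h_0^2/(1-\varphi^2)+|h|^2/(1-a^2)}\ge1/C.$$

All the bounds above are uniform over $\mathcal M_0$ and $\mathcal M_1$. This proves i).

#### 4) Proof of ii)

**a) Least favorable models.** Here $c^*<1$, so $k_2<\infty$. Put $\gamma=k_1/k_2$. Let $P_0$ be the model with $\Phi_1=aI$ and $\Sigma=I$. For a unit vector $v$, let $P_v$ have

$$f=v,\qquad \Sigma=I+(\lambda^2\gamma-1)vv'.$$

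These models satisfy A.1 when $M$ is large enough. Give $v$ the uniform law $dv$, and let $\bar P=\int P_v\,dv$.

Given $(s_t)$, the data are equivalent to

$$\mathbf X=(Y_0/\bar\sigma,\ e_1/\sigma_1,\dots,e_T/\sigma_T),\qquad \bar\sigma^2=\sum_{k\ge0}a^{2k}s_{-k}.$$

Under $P_0$, $\mathbf X$ is standard Gaussian. Under $P_v$, its part orthogonal to $v$ has the same law, and $y=\mathbf X'v$ is an independent centered Gaussian vector.

Let $\kappa_i>0$ now denote the eigenvalues of the variance of $y$, and work in its eigenbasis. Neither depends on $v$. Since $v'Y_t=\pm\sqrt\gamma\,\zeta_t$, Lemma 2 and (a.1) show that the $\kappa_i^2$ are uniformly integrable under their empirical laws, and that

$$T^{-1}\sum_i(\kappa_i-1)^2\to E(\gamma\kappa-1)^2=c^*<c. \tag{a.6}$$

The likelihood ratio of $P_v$ to $P_0$ is

$$L_v=\prod_i\kappa_i^{-1/2}\exp\{y_i^2(1-1/\kappa_i)/2\}.$$

**b) A tilted second moment.** Take unit vectors $v,\tilde v$ with $\rho=v'\tilde v\in[0,1)$, and let $\tilde y=\mathbf X'\tilde v$. The sign restriction is harmless because everything below is even in $v$.

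Put $b=\rho/(1-\rho^2)$. Let $r(\cdot)$ be the inverse of the map $r\mapsto r/(1-r^2)$ on $[0,1)$. It is increasing and concave, with $r(b)=\rho$ and $b^2r'(b)=\rho^2/(1+\rho^2)$. Define

$$h_\rho(x)=bx\,[r(bx)-\rho],\qquad S_\rho(y)=\sum_ih_\rho(\kappa_i)\Big(\frac{y_i^2}{\kappa_i}-1\Big).$$

We claim that

$$E_0\big[L_vL_{\tilde v}\,e^{-[S_\rho(y)+S_\rho(\tilde y)]/2}\big]\le(1-\rho^2)^{-\frac12\sum_i(\kappa_i-1)^2}. \tag{a.7}$$

Under $P_0$, the pairs $(y_i,\tilde y_i)$ are independent and Gaussian, with unit variances and correlation $\rho$. Fix $i$, write $x=\kappa_i$, $r=r(bx)$ and $h=h_\rho(x)$, and substitute $(y_i,\tilde y_i)=\sqrt x\,(g,\tilde g)$. The $i$-th factor on the left of (a.7) becomes

$$\frac{e^{h}}{2\pi\sqrt{1-\rho^2}}\iint\exp\Big\{bx\,g\tilde g-\frac{1+\rho bx+h}{2}(g^2+\tilde g^2)\Big\}\,dg\,d\tilde g.$$

We have $bx=r/(1-r^2)$ and $1+\rho bx+h=1/(1-r^2)$. The factor therefore equals $e^{\Delta(x)}$, where

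$$\Delta(x)=\tfrac12\log(1-r(bx)^2)+bx\,[r(bx)-\rho]-\tfrac12\log(1-\rho^2).$$

Differentiation gives $\Delta'(x)=b[r(bx)-\rho]$. Thus $\Delta(1)=\Delta'(1)=0$, and $\Delta''$ is nonincreasing. It follows that

$$\frac{\Delta(x)}{(x-1)^2}=\int_0^1(1-u)\,\Delta''(1+u(x-1))\,du$$

is nonincreasing in $x\ge0$. It is therefore at most $\Delta(0)=-\frac12\log(1-\rho^2)$, which proves (a.7).

**c) Removing the tilt.** The function

$$h_\rho(x)=\tfrac12\big(\sqrt{1+4b^2x^2}-1\big)-\rho bx$$

is convex and vanishes at $0$ and $1$. Its tangent at $1$ gives $h_\rho\ge-\rho^2$. Concavity of $r$ gives $h_\rho(x)\le\rho^2x^2$.

Under $P_v$, the $y_i^2/\kappa_i$ are independent $\chi^2_1$ variables. Fix $B\ge1$. The terms with $\kappa_i>B$ contribute at most $\sum_{\kappa_i>B}\kappa_iy_i^2$ to $S_\rho(y)/\rho^2$. By uniform integrability, the mean of this bound is an arbitrarily small multiple of $T$ when $B$ is large.

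On $[0,B]$, the convex function $h_\rho/\rho^2$ is bounded by $B^2$ in absolute value, so its total variation is at most $4B^2$. Order the $\kappa_i$, sum by parts, and apply Kolmogorov's maximal inequality. The terms with $\kappa_i\le B$ then contribute $O_p(\sqrt T)$, uniformly in $\rho$.

Together with (a.6), this shows that for small $\varepsilon>0$ the event

$$\mathcal G_v=\Big\{\sum_i(\kappa_i-1)^2\le(1-2\varepsilon)n,\quad S_\rho(\mathbf X'v)\le\varepsilon n\rho^2/2\ \text{ for all }\rho\in[0,1)\Big\}$$

has $P_v$-probability tending to one. This probability does not depend on $v$. By (a.7) and $e^{\rho^2}\le(1-\rho^2)^{-1}$,

$$E_0[L_vL_{\tilde v}\mathbf 1_{\mathcal G_v}\mathbf 1_{\mathcal G_{\tilde v}}]\le(1-\rho^2)^{-(1-\varepsilon)n/2}. \tag{a.8}$$

For independent uniform $v$ and $\tilde v$, the density of $\rho$ is at most $C\sqrt n(1-\rho^2)^{(n-3)/2}$. The integral of (a.8) is therefore bounded. For every $\rho_0>0$, its integral over $|\rho|>\rho_0$ tends to zero.

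**d) Tests and portfolios.** For any event $\mathcal A$, the Cauchy–Schwarz inequality now gives

$$\bar P(\mathcal A)\le o(1)+C\,P_0(\mathcal A)^{1/2}.$$

This proves the claim about tests.

Next, draw $\tilde v$ from the posterior of $v$, and put $L=\int L_v\,dv$. The joint density of the data, $v$ and $\tilde v$ with respect to $P_0\otimes dv\otimes d\tilde v$ is $L_vL_{\tilde v}/L$. For every $u>0$ we have $\bar P(L<u)\le u$. Hence

$$P(|v'\tilde v|>\rho_0)\le o(1)+u+u^{-1}\iint_{|\rho|>\rho_0}E_0[L_vL_{\tilde v}\mathbf 1_{\mathcal G_v}\mathbf 1_{\mathcal G_{\tilde v}}]\,dv\,d\tilde v=u+o(1).$$

So $E(v'\tilde v)^2\to0$. Every estimator $\tilde w$, normalized to unit length, then satisfies

$$E(\tilde w'v)^2\le E\big\|E(vv'\mid\text{data})\big\|_F\le\big[E(v'\tilde v)^2\big]^{1/2}\to0.$$

Under $P_v$ we have $\mathcal E(w)\le C(w'v)^2$ for unit $w$. This completes the proof. QED

### Proof of Proposition 2

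#### 1) The spectral gap

Write $Y_t=\sum_k\Psi_k\sigma_{t-k}z_{t-k}$ and $c_k=\|\Psi_k\|_F^2/n$. By Lemma 1 and Parseval's identity,

$$0\le c_k\le C\varrho^{|k|},\qquad\sum_kc_k\ge M^{-4}. \tag{a.9}$$

All statements in this step are uniform over such sequences, and $C$ does not depend on $H$. We take $H$ large enough that $e^{1/H}\varrho^{1/4}<1$.

Let $x_t=(\eta/n)\sum_{j\in\mathbb Z}e^{-|j-t|/H}|Y_j|^2$. Its conditional mean given the volatility path is

$$\bar x_t=\sum_id_is_{t+i},\qquad d_i=\eta\sum_kc_ke^{-|i+k|/H},\qquad C^{-1}\le\frac{d_i}{\eta e^{-|i|/H}}\le C. \tag{a.10}$$

Let $(\gamma_j)$ be absolutely summable. The increments of $e^{-|i|/H}$ are bounded by $1/H$. As $H\to\infty$, dominated convergence therefore gives

$$\sum_j\gamma_j(d_{i+j}-d_{i+j+1})=\frac\eta H\Big[e^{-i/H}\sum_j\gamma_j\sum_kc_k+o(1)\Big], \tag{a.11}$$

uniformly for $H/2\le i\le2H$. The mirror statement holds for negative $i$.

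Define

$$m(i)=E(e^{-\bar x_0}s_i),\qquad m_k^\pm=m(-k\mp H),\qquad \Gamma_\pm=\sum_km_k^\pm G_kG_k',$$

$$\Delta_k=m_k^+m_0^--m_k^-m_0^+=(m_k^+-m_0^+)m_0^-+(m_0^--m_k^-)m_0^+.$$

We show that there is a scale $\vartheta>0$ such that

$$\mathrm{sign}(k)\Delta_k\ge\frac{\vartheta}{CH}\quad(1\le|k|\le H/2),\qquad|\Delta_k|\le C\vartheta e^{|k|/H}\quad(k\in\mathbb Z). \tag{a.12}$$

*Case A.3 a).* Here $\eta$ is fixed and $C$ may depend on it. Independence gives

$$m(i)=E(e^{-\bar x_0})\,\phi(d_i),\qquad\phi(d)=\frac{E(s_0e^{-ds_0})}{E(e^{-ds_0})}.$$

The derivative $\phi'(d)$ is minus the variance of $s_0$ under an exponential tilt. It is continuous and strictly negative for $d>0$.

For $H/2\le|i|\le2H$, the $d_i$ lie in a compact subset of $(0,\infty)$ that does not depend on $H$. By (a.11) with $\gamma_j=\mathbf 1\{j=0\}$, they decrease by at least $1/(CH)$ at each step away from zero. Also, $\phi(d)\le C/d$ for bounded $d$. This proves (a.12) with $\vartheta=(Ee^{-\bar x_0})^2$.

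*Case A.3 b).* Let $\gamma_j=\mathrm{Cov}(s_0,s_j)$. For fixed $H$, $\bar x_0/\eta$ is dominated by a fixed square integrable variable. Hence $\|e^{-\bar x_0}-1+\bar x_0\|_{L^2}=o(\eta)$ as $\eta\to0$. Uniformly in $i$,

$$m(i)=E(e^{-\bar x_0})\,Es_0-\sum_j\gamma_jd_{i+j}+o(\eta).$$

Choose $H$ large in (a.11), and then $\eta$ small. For $H/2\le|i|\le2H$, $m(i)$ increases by at least $\eta/(CH)$ at each step away from zero. All values of $m$ lie within $C\eta$ of each other, and they are close to $Es_0$. This proves (a.12) with $\vartheta=\eta$.

Now take a unit vector $b\in\mathcal P$. Only positive $k$ contribute, so (2.2) and (a.12) give

$$b'(m_0^-\Gamma_+-m_0^+\Gamma_-)b=\sum_{k\ge1}\Delta_k|G_k'b|^2\ge\vartheta\Big(\frac1{CH}-C\varrho^{H/2}\Big). \tag{a.13}$$

This is positive for large $H$. The opposite bound holds on $\mathcal F$.

Fix $H$ and $\eta$, and let constants depend on them from now on. By (a.10), $\vartheta$ and each fixed $m_k^\pm$ are bounded away from zero uniformly over (a.9). Also $m_k^\pm\le1/d_{-k\mp H}\le Ce^{|k|/H}$. With (2.2), this gives $C^{-1}I\preceq\Gamma_\pm\preceq CI$.

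#### 2) The realized volatility path

Let

$$\bar m_k^\pm=\frac1{|\mathcal T|}\sum_{t\in\mathcal T}e^{-\bar x_{t\pm H}}s_{t-k},\qquad\bar\Gamma_\pm=\sum_k\bar m_k^\pm G_kG_k'.$$

The set (a.9) is compact in the product topology. Each summand of $\bar m_k^\pm$ is continuous on it and bounded by $Ce^{|k|/H}$. The uniform ergodic theorem and dominated convergence give

$$E\sum_k\varrho^{|k|}\sup_{(c_j)}|\bar m_k^\pm-m_k^\pm|\to0.$$

Outside an event of probability $\epsilon_T\to0$, the matrices $\bar\Gamma_\pm$ therefore inherit the bounds of step 1.

By Lemma 1, the quadratic forms $\bar\Gamma_\pm$ are *exactly* block diagonal on $\mathcal F\oplus\mathcal U\oplus\mathcal P$. On $\mathcal U$ they are proportional, with ratio $\bar\mu=\bar m_0^+/\bar m_0^-$. By (a.13), the problem $\bar\Gamma_+b=\mu\bar\Gamma_-b$ has:

- $n_2$ eigenvalues below $\bar\mu-1/C$, whose eigenvectors span $\mathcal F$;
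- the eigenvalue $\bar\mu$ with multiplicity $n$, whose eigenspace is $\mathcal U$;
- $n_1$ eigenvalues above $\bar\mu+1/C$, whose eigenvectors span $\mathcal P$.

Sampling error in the volatility path does not move these subspaces. This is why no rate in the ergodic theorem is needed.

#### 3) Concentration

We prove that, with the probability stated in the proposition,

$$\|\hat\Gamma_\pm-\bar\Gamma_\pm\|\le Cr_T,\qquad r_T=\sqrt{n/T}+n^{-1/2}. \tag{a.14}$$

The two signs are treated in the same way, so we take the plus sign. Condition on $(s_t)$ and put

$$q_t=x_{t+H},\qquad\bar q_t=\bar x_{t+H},\qquad V_t=\exp\{-\max(q_t,\bar q_t/2)\}.$$

The definitions and (a.10) give

$$|X_t|^2\le Cnq_t,\qquad e^{-|i|/H}s_{t+i}\le C\bar q_t. \tag{a.15}$$

**a) A Lipschitz bound.** Let a dot denote the derivative with respect to $(z_t)$ in a square summable direction $(h_t)$. By (2.2), (a.15) and the Cauchy–Schwarz inequality,

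$$|\dot X_t|^2\le C\bar q_t\sum_k\varrho^{|k|/4}|h_{t-k}|^2,\qquad \dot q_t^{\,2}\le\frac{Cq_t}n\sum_ie^{-|i|/H}s_{t+i}|h_{t+i}|^2. \tag{a.16}$$

Since $V_t\bar q_t\le C$, the first bound gives $\sum_tV_t|\dot X_t|^2\le C\sum_j|h_j|^2$. Since $V_tq_t^2\le Ce^{-\bar q_t/4}$, the second bound and (a.15) give

$$\sum_tV_t|X_t|^2\dot q_t^{\,2}\le C\sum_j|h_j|^2\sum_ie^{-|i|/H}s_j\exp\{-e^{-|i|/H}s_j/C\}.$$

The inner sum evaluates $xe^{-x/C}$ along two geometric progressions. It is therefore bounded uniformly in $s_j>0$. Thus the map $(z_t)\mapsto(V_t^{1/2}X_t)_{t\in\mathcal T}$ is $C$-Lipschitz, with $C$ independent of the volatility path.

Let $\tilde\Gamma=|\mathcal T|^{-1}\sum_{t\in\mathcal T}V_tX_tX_t'$. For a unit vector $b$, the function $(b'\tilde\Gamma b)^{1/2}$ is $C/\sqrt T$-Lipschitz in the Gaussian variables of A.2. Its conditional second moment is at most $C\sup_xxe^{-x/2}$. Apply (F1) on a $1/4$-net of the sphere with at most $9^{n(p+1)}$ points. For $T\ge n$, this gives

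$$\|\tilde\Gamma-E(\tilde\Gamma\mid s)\|\le C\sqrt{n/T}$$

with probability at least $1-2e^{-n}$.

**b) The conditional mean.** By (a.15) and (a.16), $\sqrt{q_t}$ has Lipschitz constant $(C\bar q_t/n)^{1/2}$. The centered variable $b'X_t$ has Lipschitz constant $(C\bar q_t)^{1/2}$. Hence (F1) yields

$$\mathrm{Var}(q_t\mid s)\le C\bar q_t^2/n,\qquad P(q_t<\bar q_t/2\mid s)\le Ce^{-n/C},\qquad E[(b'X_t)^4\mid s]\le C\bar q_t^2.$$

We also have $|V_t-e^{-\bar q_t}|\le e^{-\bar q_t/2}|q_t-\bar q_t|$. By the Cauchy–Schwarz inequality,

$$\big|E[(V_t-e^{-\bar q_t})(b'X_t)^2\mid s]\big|\le C\bar q_t^2e^{-\bar q_t/2}n^{-1/2}\le Cn^{-1/2}.$$

Since $E(X_tX_t'\mid s)=\sum_ks_{t-k}G_kG_k'$, we obtain $\|E(\tilde\Gamma\mid s)-\bar\Gamma_+\|\le Cn^{-1/2}$.

**c) The observed weights.** We have $V_t\le e^{-q_t}\le W_{t+H}$ and $W_{t+H}|X_t|^2\le Cn$. The first two weights differ only when $q_t<\bar q_t/2$.

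Let $\omega_t$ be the part of $q_t$ due to dates outside the sample, and set $\alpha=1$ under A.3 b). Then

$$W_{t+H}-e^{-q_t}\le W_{t+H}\min(1,\omega_t)\le W_{t+H}\,\omega_t^\alpha.$$

Conditional Jensen's inequality and subadditivity of $x^\alpha$ give $E(|Y_j|^2/n)^\alpha\le C$. Hence $E\omega_t^\alpha\le Ce^{-\sqrt T/C}$ for $t\in\mathcal T$, and

$$E\|\hat\Gamma_+-\tilde\Gamma\|\le Cn\big(e^{-n/C}+e^{-\sqrt T/C}\big).$$

Markov's inequality at level $n^{-1/2}$, with $n\le T$, completes the proof of (a.14).

#### 4) The estimator

Take $n$ and $T/n$ large enough that $r_T$ is small. The inverse square root is Lipschitz on the matrices that are at least $C^{-1}I$. By (a.14), the matrices

$$\hat\Gamma_-^{-1/2}\hat\Gamma_+\hat\Gamma_-^{-1/2}\qquad\text{and}\qquad\bar\Gamma_-^{-1/2}\bar\Gamma_+\bar\Gamma_-^{-1/2}$$

differ by at most $Cr_T$. Apply the Weyl and Davis–Kahan inequalities with the gaps of step 2, and transform back by the inverse square roots. The spans of the first $n_2$, the next $n$ and the last $n_1$ sample eigenvectors are within $Cr_T$ of $\mathcal F$, $\mathcal U$ and $\mathcal P$.

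The first $n$ coordinates of a vector in $\mathcal P$ vanish. By A.1 and Parseval's identity, those of a unit vector in $\mathcal U$ have norm at least $1/M$. For small $r_T$, Definition 2 i) therefore selects $\hat n_2=n_2$.

Finally, $\mathcal U$ is the graph of a linear map of norm at most $M$. For small $r_T$, a subspace within $Cr_T$ of it is also a graph, and the two maps differ by $O(r_T)$. This proves (4.2). QED

### Proof of Proposition 3

Let $\iota$ be the first coordinate vector. Take $\Sigma=I$, $\Phi_j=0$ for $j\ge2$, and $\Phi_1=\varepsilon\iota v'$, where $v\perp\iota$, $|v|=1$ and $\varepsilon\le1$. These causal models satisfy A.1, and

$$Y_t=u_t+\varepsilon\iota v'u_{t-1}.$$

Reveal the volatility path and the last $n-1$ coordinates of every $u_t$. The first coordinates of the $Y_t$ are then independent Gaussian variables with means $\varepsilon v'u_{t-1}$ and variances $s_t$. The Kullback–Leibler divergence from the model with $\varepsilon=0$ is

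$$\tfrac12\varepsilon^2(T+1)E(s_0/s_1).$$

There are at least $e^{n/C}$ admissible vectors $v$ at mutual distances of at least $1/2$. Choose $\varepsilon$ as a small multiple of $\sqrt{n/T}$. By Fano's inequality, every estimator has error at least $\varepsilon/4$ with probability at least $1/2$ in one of these models. QED
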